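\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}[1]{#1\,\vert\,\textit{and+or-prec},\,p_j=1\,\vert\,\gamma}
\newcommand{\kpa}{k_p^{and}}
\newcommand{\ksa}{k_s^{and}}
\newcommand{\kpo}{k_p^{or}}
\newcommand{\kso}{k_s^{or}}
\newcommand{\NP}{\mathcal{NP}}

\title{Lower bounds for scheduling unit-time jobs\\ with few \emph{and}-predecessors or few \emph{or}-successors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unit-time jobs on identical parallel machines, where the precedence constraint of each job is a conjunction or a disjunction of other jobs. The objective is the makespan or the sum of completion times. B\"using, Draeger and Mathwieser showed that this problem is fixed-parameter tractable in the number of successors. They asked whether, on two machines, it is enough to restrict the number of $and$-predecessors or the number of $or$-successors. We answer both questions, where constraints with a single variable count towards neither parameter. On two machines, the problem lies in $XP$ for each of the two parameters, but it is $W[1]$-hard for the first and $W[3]$-hard for the second. It stays $W[1]$-hard if both parameters are combined with the number of $and$-successors. If the number of machines is part of the input, we find the exact threshold: the problem is polynomial-time solvable with at most two $and$-predecessors and $\NP$-hard with three. Indeed, one conjunction of three variables makes the polynomial-time solvable $or$-constrained problem $\NP$-hard, and $W[1]$-hard in the number of machines.
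\end{abstract}

\section{Introduction}
In classical precedence-constrained scheduling, a job waits for all of its predecessors ($and$-constraints). Under $or$-constraints, it waits for just one of them. Models in which both types occur have been studied by Gillies and Liu \cite{GL}, M\"ohring et al.\ \cite{MSS} and Erlebach et al.\ \cite{EKM}.

For unit-time jobs, each type on its own is well understood. Under $or$-constraints, Johannes \cite{Joh} minimizes the makespan and the sum of completion times in polynomial time on any number of machines, and Happach \cite{Hap} extends the makespan result to release dates. Under $and$-constraints, both objectives are $\NP$-hard if the number of machines is part of the input (Lenstra and Rinnooy Kan \cite{LRK}), whereas Coffman and Graham \cite{CG} solve the case of two machines. Recent preprints give polynomial-time makespan algorithms for three machines (OpenAI \cite{OAI}) and for any fixed number of machines (Jansen \cite{Jan}).

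B\"using, Draeger and Mathwieser \cite{BDM} examine the parameterized complexity of mixing the two types. For \emph{and+or}-constraints, where each job is of one type or the other, they give a fixed-parameter tractable (FPT) algorithm whose parameter is the total number of successors. They also prove $\NP$-hardness on two machines with one $and$-successor. That job has a predecessor for every edge of a Vertex Cover instance, and all of these edge jobs are $or$-successors. They therefore ask what happens on two machines if only the number of $and$-predecessors, or only the number of $or$-successors, is restricted. These numbers measure the distance to the tractable cases of Johannes and of Coffman and Graham. The parameterized lower bounds known for $and$-constraints do not apply, since they use a growing number of machines (Bodlaender and Fellows \cite{BF}, Bodlaender et al.\ \cite{BGNS}) or jobs of different lengths or sizes (van Bevern et al.\ \cite{vB}). We know of no earlier answer to either question.

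\subsection*{Our Contribution}
All results concern $\prob{P}$ and hold for both $\gamma=C_{max}$ and $\gamma=\sum_jC_j$. We write $\ksa$ for the number of jobs whose constraint is a conjunction of at least two variables, and $\kpa$ for the number of jobs that occur in such conjunctions. The numbers $\kso$ and $\kpo$ are defined in the same way for disjunctions.

On two machines, the problem is polynomial-time solvable for constant $\kpa$ (Theorem~\ref{thm:xp}) and, by simple enumeration, for constant $\kso$ (Proposition~\ref{prop:enum}). Unless $FPT=W[1]$, neither result can be improved to fixed-parameter tractability: for every fixed number $m\geq 2$ of machines, the problem is $W[1]$-hard with respect to $\kpa+\ksa+\kso$ (Theorem~\ref{thm:w1}). Under the same assumption, the FPT algorithm of \cite{BDM} thus cannot be extended from the number of jobs with at least one predecessor to the number of jobs with at least two. With respect to $\kso$ alone, we prove $W[3]$-hardness (Theorem~\ref{thm:w3}).

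If $m$ is part of the input, the result of Johannes extends to $\kpa\leq 2$ (Theorem~\ref{thm:two}). A single conjunction of three variables, however, makes the problem $\NP$-hard and $W[1]$-hard with respect to $m$ (Theorem~\ref{thm:three}). Thus the long conjunction in the $\NP$-hardness result of \cite{BDM} can be shortened to three variables at the price of more machines. Unless $\mathcal P=\NP$, it cannot be shortened to two variables, nor to any constant length on two machines.

\begin{center}
\begin{tabular}{c|l|l}
 & two machines & $m$ part of the input\\ \hline
$\ksa$ & $\NP$-hard for value $1$ \cite{BDM} & $\NP$-hard for value $1$ \cite{BDM}\\
$\kpa$ & in $XP$, $W[1]$-hard & in $\mathcal P$ up to value $2$, $\NP$-hard for value $3$\\
$\kso$ & in $XP$, $W[3]$-hard & $\NP$-hard for value $0$ \cite{LRK}\\
$\kpo$ & FPT & $\NP$-hard for value $0$ \cite{LRK}
\end{tabular}
\end{center}

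\section{Preliminaries}
\subsection*{Problem Definition}
We use the model of \cite{BDM} and write $[k]:=\{1,\ldots,k\}$. An instance consists of $m$ machines, a set $J$ of $n$ unit-time jobs and a constraint $\psi_j$ for each $j\in J$. Each $\psi_j$ is the constant ``true'', a conjunction or a disjunction of distinct variables $x_i$, $i\in J\setminus\{j\}$. The jobs whose variables occur in $\psi_j$ are the \emph{predecessors} of $j$, and the \emph{precedence graph} has an arc from each of them to $j$. A set of jobs \emph{satisfies} $\psi_j$ if $\psi_j$ holds when exactly the variables of these jobs are true.

A \emph{partial schedule} assigns time slots $C_j\in\{1,2,\ldots\}$ to some of the jobs, at most $m$ per slot, such that the constraint of each assigned job is satisfied by the jobs in earlier slots. It is a \emph{schedule} if it assigns all jobs. An instance is \emph{feasible} if it has a schedule, and all input instances are assumed to be feasible. Throughout, $\gamma\in\{C_{max},\sum_jC_j\}$.

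A job is a \emph{source} if it has no predecessor and a \emph{link} if it has exactly one. Every other job is an \emph{$and$-successor} or an \emph{$or$-successor}, according to its constraint, and its predecessors are \emph{$and$-predecessors} or \emph{$or$-predecessors}, respectively. These four sets have sizes $\ksa,\kso,\kpa,\kpo$. Links are not counted because a single variable is both a conjunction and a disjunction, so it can be given whichever type is unrestricted. The bound $\ksa=1$ in \cite{BDM} is obtained in the same way. We call links and $or$-successors \emph{disjunctive}. A \emph{chain} is a source followed by a sequence of links, each of which has the previous job as its predecessor.

\subsection*{States and perfect schedules}
A \emph{state} is the job set of a partial schedule. A job $j\notin D$ is \emph{available at} a state $D$ if $D$ satisfies $\psi_j$. Unions of states are states. By considering an earliest job of $D'\setminus D$ in a partial schedule of $D'$, we see that for all states $D,D'$,
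\begin{equation}\label{eq:aug}
D'\not\subseteq D\quad\Longrightarrow\quad\text{some job of $D'\setminus D$ is available at $D$.}
\end{equation}
For a job $v$, let $R(v)$ be the largest state that does not contain $v$. It can be computed by adding available jobs other than $v$ for as long as possible. From \eqref{eq:aug}, applied to $D'=J$ and to $D'=R(v)$, we obtain
\begin{equation}\label{eq:only}
\text{$v$ is the only job available at the state $D$}\quad\Longleftrightarrow\quad D=R(v).
\end{equation}

In this paper, a schedule is \emph{perfect} if each slot up to $C_{max}$ holds exactly $m$ jobs. For $n=mT$, this is equivalent to $C_{max}\leq T$ and also to $\sum_jC_j\leq mT(T+1)/2$. Hardness of finding perfect schedules therefore implies hardness for both objectives. On two machines, there is a converse.

\begin{lemma}\label{lem:perfect}
For $m=2$, an optimal schedule can be computed in polynomial time with $\mathcal O(n^2)$ calls to a procedure that finds a perfect schedule if one exists. Each call is made on a feasible two-machine instance in which none of $n,\ksa,\kso,\kpa,\kpo$ is larger than in the input.
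\end{lemma}
\begin{proof}
For states $D\subsetneq D'$, let $I[D,D']$ be the instance on $D'\setminus D$ that arises by setting the variables of $D$ to true and those outside $D'$ to false. It is feasible by \eqref{eq:aug}, and no parameter increases.

Moving a job to an earlier slot in which it is available and a machine is idle harms neither feasibility nor the objective. In some optimal schedule, each slot up to $C_{max}$ therefore holds either two jobs or the only available job $v$. In the second case, the earlier slots hold exactly $R(v)$ by \eqref{eq:only}.

Form an acyclic digraph on the states $\emptyset$, $J$, $R(v)$ and $R(v)\cup\{v\}$, $v\in J$. It has an arc from $R(v)$ to $R(v)\cup\{v\}$, which stands for a slot holding only $v$. It also has an arc from $D$ to $D'$ whenever $D\subsetneq D'$ and $I[D,D']$ has a perfect schedule. Every path from $\emptyset$ to $J$ yields a schedule, and some path yields the same number of jobs per slot as the optimal schedule above. Both objectives are additive along paths: a slot contributes $1$ to $C_{max}$, and it contributes the number of jobs unfinished at its start to $\sum_jC_j$. A shortest path thus gives an optimal schedule.
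\end{proof}

\subsection*{Release dates and deadlines}
Two of our reductions use a long chain as a clock, a standard device that also appears in \cite{BF,BDM}. A \emph{deadline instance} is a feasible one-machine instance in which some sources and $and$-successors have a release date $r_j\geq 0$ and at least one job has a deadline $\Delta_j\geq 1$. These integers are given in unary, and no release date exceeds any deadline. A \emph{solution} is a partial schedule that contains every job with a deadline and in which $C_j>r_j$ and $C_j\leq\Delta_j$ hold wherever these numbers are defined.

Let a deadline instance have $n'$ jobs and largest deadline $H$, and put $T:=H+n'$. Its \emph{clocked instance} on $m\geq2$ machines is built as follows. Add $H$ new sources and $m-1$ chains of $T$ jobs each, one of which is the \emph{clock} $c_1,\ldots,c_T$. For each release date $r_j\geq1$, conjoin the variable of $c_{r_j}$ to $\psi_j$. For each deadline $\Delta_j$, conjoin $x_j$ to the constraint of $c_{\Delta_j+1}$. There are now $mT$ jobs, and no $or$-successor has been added.

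\begin{lemma}\label{lem:clock}
The clocked instance is feasible. It has a perfect schedule if and only if the deadline instance has a solution.
\end{lemma}
\begin{proof}
For feasibility, process the clock up to the largest release date, then the original jobs, and then the rest. In a perfect schedule, each of the $m-1$ chains has a job in every slot. Hence $c_t$ lies in slot $t$, and the original jobs occupy distinct slots and form a solution. Conversely, take a solution and delete the jobs after slot $H$. By \eqref{eq:aug}, the missing original jobs can be processed one by one from slot $H+1$ on. Run the chains on the other machines and fill the gaps with the new sources.
\end{proof}

\section{Parameterization by the number of \emph{and}-predecessors}
We begin with an $XP$ algorithm for two machines and then rule out an FPT algorithm. By Lemma~\ref{lem:perfect}, we may assume $n=2T$ and look for a perfect schedule. Let $A$ be the set of $and$-predecessors.

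The difficulty is that a disjunctive job has two competing uses. It may lie on a route to $A$ that needs few jobs, and it may start a long path that should be reached early. The two uses can favor different predecessors. We show that on two machines they can be checked separately.

For a job $v$, let $U(v):=J\setminus(R(v)\cup\{v\})$. These jobs are processed strictly after $v$ in every schedule. Every perfect schedule therefore satisfies
\[
C_v\leq d_v:=T-\lceil\vert U(v)\vert/2\rceil .
\]
The numbers $d_v$ are a simple form of the modified deadlines of Garey and Johnson \cite{GJ}.

\begin{definition}
Let $D$ be a state with $\vert D\vert=2t$.
\begin{enumerate}
\item A \emph{plan} for $D$ is a set $K\subseteq J\setminus D$ with $A\subseteq D\cup K$, together with slots $\kappa_j>t$ for $j\in K$. Each slot holds at most two jobs, and for each $j\in K$ the set $D\cup\{i\in K\mid\kappa_i<\kappa_j\}$ satisfies $\psi_j$.
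\item The \emph{estimates} of the plan are the following numbers $e_j$, $j\notin D$, where $i$ ranges over the predecessors of $j$ outside $D$:
\[
e_j=\begin{cases}
t+1&\text{if $j$ is available at $D$,}\\
1+\max_i\kappa_i&\text{if $j$ is an unavailable $and$-successor,}\\
1+\min_ie_i&\text{if $j$ is unavailable and disjunctive.}
\end{cases}
\]
\item The plan is \emph{good} if $\kappa_j\leq d_j$ for all $j\in K$ and $e_j\leq d_j$ for all $j\notin D$.
\end{enumerate}
\end{definition}

The estimates are given by shortest-path equations. They have a unique finite solution, since by feasibility every job of the third kind is reachable from a job of the first two kinds. Induction on $\kappa_j$ shows that
\begin{equation}\label{eq:est}
e_j\leq\kappa_j\quad\text{for all }j\in K.
\end{equation}
The estimates ignore that jobs outside $K$ compete for machines. Nevertheless, they give an exact criterion.

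\begin{lemma}\label{lem:plan}
An instance with $m=2$ and $n=2T$ has a perfect schedule if and only if the state $\emptyset$ has a good plan. Given such a plan, a perfect schedule can be computed in polynomial time.
\end{lemma}
\begin{proof}
A perfect schedule is a plan with $K=J$, and it is good by \eqref{eq:est}. For the converse, let $D\neq J$ be a state with $\vert D\vert=2t$ that has a good plan $(K,\kappa)$ with estimates $e$. We show how to append one or more full slots in polynomial time such that the new state again has a good plan. Repeating this step proves the lemma.

At least two jobs are available at $D$. Indeed, if $v$ were the only one, then $D=R(v)$ by \eqref{eq:only} and thus $d_v=t<e_v$. Fill slot $t+1$ with two available jobs, including all jobs with $\kappa_j=t+1$, and call the new state $D'$. The restriction of $\kappa$ to $K\setminus D'$ is a plan for $D'$, with estimates $e'$. If it is good, we are done. Otherwise, some $v\notin D'$ has $e'_v>d_v$. Applying \eqref{eq:est} to the restricted plan shows that $v\notin K$.

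Tracing back the minima that define $e_v$ yields jobs $y_1,\ldots,y_r=v$ outside $D$ with the following properties. The job $y_1$ is available at $D$ or an $and$-successor. For $i\geq2$, the job $y_i$ is disjunctive and unavailable at $D$, has the predecessor $y_{i-1}$, and satisfies $e_{y_i}=e_{y_{i-1}}+1$. In particular, $y_i\notin D'$ for $i\geq2$. We have $e'_{y_i}=t+2$ if $y_{i-1}\in D'$, and $e'_{y_i}\leq e'_{y_{i-1}}+1$ otherwise.

If $y_1$ were unavailable at $D$, then $e'_{y_1}\leq e_{y_1}$ and hence $e'_v\leq e_v\leq d_v$. So $y_1$ is available at $D$. It follows that $e_{y_i}=t+i$ for all $i$ and that $e'_v\leq t+r+1$. Since $e_v\leq d_v<e'_v$, we conclude that
\[
e_v=d_v=t+r.
\]

We now discard $D'$ and process $y_1,y_2,\ldots$ in slots $t+1,t+2,\ldots$, each together with a partner. The partner of $y_1$ is any other job available at $D$. Let $D_s$ denote the state after slot $s$. We maintain that $e_j\leq s$ for all $j\in D_s\setminus D$. If $s=t+i<d_v$, this implies that $y_{i+1}\notin D_s$, so $y_{i+1}$ is available at $D_s$. If some job $j$ with $e_j\leq s$ is available at $D_s$, it differs from $y_{i+1}$ and becomes its partner. If there is no such job, we stop.

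\emph{Case 1: We stop at some $s<d_v$.} All jobs available at $D_s$ have estimates larger than $s$. A job $j\in K\setminus D_s$ with smallest $\kappa_j$ is available at $D_s$, so $\kappa_j\geq e_j>s$. Hence the restriction of $\kappa$ to $K\setminus D_s$ is a plan for $D_s$. We claim that its estimates satisfy $e''_j\leq e_j$, so that it is good. We use induction on $e_j$. If $j$ is available at $D_s$, then $e''_j=s+1\leq e_j$. Otherwise, $j$ is unavailable at both $D_s$ and $D$. For an $and$-successor, the maximum defining $e''_j$ ranges over a subset of the jobs used for $e_j$. For a disjunctive job, the predecessor that attains the minimum in $e_j$ lies outside $D_s$, and the induction hypothesis applies to it.

\emph{Case 2: We reach $s=d_v$.} Since $v$ lies in slot $s$, no job of $U(v)$ is in $D_s$. As $\vert J\setminus D_s\vert=2\lceil\vert U(v)\vert/2\rceil$, the remaining jobs are those of $U(v)$ and at most one further job $u$.

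The state $D\cup K$ contains $A$ but not $v$, so $D\cup A\subseteq R(v)$. By \eqref{eq:only}, no job of $U(v)$ is available at $R(v)$. Therefore every $w\in U(v)$ is disjunctive and has all its predecessors in $U(v)\cup\{v\}$. Consequently $e_w=e_v+\ell_w=s+\ell_w$, where $\ell_w<\infty$ is the distance from $v$ to $w$ in the precedence graph.

If $u$ exists, it is the only job of $R(v)\setminus D_s$, and it is available at $D_s$ by \eqref{eq:aug}. Moreover, $J\setminus\{u\}=D_s\cup U(v)$ is a state, so $d_u=T\geq s+1$. Take the plan for $D_s$ that consists of $u$ in slot $s+1$, or the empty plan if $u$ does not exist. Its estimate for $u$ is $s+1\leq d_u$, and its estimate for $w\in U(v)$ is $s+\ell_w=e_w\leq d_w$. Thus it is good.
\end{proof}

The algorithm {\sc alg-plan} searches for a good plan by moving tokens backwards from $A$, in the spirit of the Steiner network algorithm of Feldman and Ruhl \cite{FR}. For every $\tau\in[T]^A$, it looks for a sequence of job sets $Y_T=\emptyset,Y_{T-1},\ldots,Y_0=\emptyset$, where step $t$ turns $Y_t$ into $Y_{t-1}$ as follows.
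\begin{enumerate}
\item Add all $a\in A$ with $\tau_a=t$.
\item \emph{Select} and remove at most two jobs $j$ with $t\leq d_j$. An $and$-successor may be selected only if $\tau_a<t$ for all its predecessors $a$.
\item For each selected disjunctive job, add one of its predecessors.
\end{enumerate}
If such a sequence exists, the algorithm takes an arbitrary one. It lets $K$ be the set of selected jobs and $\kappa_j$ the smallest $t$ at which $j$ is selected. If this is a good plan for $\emptyset$, it returns the schedule from Lemma~\ref{lem:plan}.

\begin{theorem}\label{thm:xp}
$\prob{P2}$ can be solved in time $n^{2\kpa+\mathcal O(1)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:perfect}, it suffices to show that {\sc alg-plan} finds a perfect schedule within this time whenever one exists. Let $(C_j)_{j\in J}$ be perfect and consider the iteration with $\tau_a=C_a$ for all $a\in A$. A sequence exists: in step $t$, select the jobs of the current set with $C_j=t$, and add predecessors that are completed before slot $t$. Then all jobs in $Y_t$ have $C_j\leq t$, and so $Y_0=\emptyset$.

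Now consider the sequence that the algorithm finds in this iteration. Since $Y_0=\emptyset$, each job of $Y_t$ is selected in some step $t'\leq t$, and each $a\in A$ is selected in some step $t'\leq\tau_a$. Hence $(K,\kappa)$ is a plan with $\kappa_j\leq d_j$ on $K$ and $\kappa_a\leq C_a$ on $A$. The estimates of a plan for $\emptyset$ depend only on $(\kappa_a)_{a\in A}$ and are monotone in these values. They are therefore at most the estimates of the good plan $(C_j)_{j\in J}$, and $(K,\kappa)$ is good.

Each $Y_t$ has at most $\kpa$ elements. Finding a sequence thus amounts to finding a path in a layered digraph with $n^{\kpa+\mathcal O(1)}$ arcs. This is done for at most $n^{\kpa}$ vectors $\tau$.
\end{proof}

The exponent has to grow with $\kpa$ unless $FPT=W[1]$. This holds even if only few jobs have more than one predecessor.

\begin{theorem}\label{thm:w1}
For every fixed $m\geq2$, the problem $\prob{Pm}$ is $W[1]$-hard when parameterized by $\kpa+\ksa+\kso$.
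\end{theorem}
\begin{proof}
We reduce from Clique, which is $W[1]$-hard in the size $k$ of the clique \cite{DF}. Let $G=(V,E)$ be a graph with $V=\{0,\ldots,N\}$ and $E\neq\emptyset$, and let $k\geq2$.

We first rewrite the problem in terms of vectors, with the usual encoding of an equation by two inequalities. There are $p:=2k(k-1)$ coordinates, two for each ordered pair $(i,j)$ of distinct elements of $[k]$. We define $q:=k+\binom k2$ sets $Z_1,\ldots,Z_q\subseteq\{0,\ldots,N\}^p$, where unspecified entries are zero.
\begin{itemize}
\item The set for $i\in[k]$ has one vector for each $v\in V$. Its entries are $(v,N-v)$ at $(i,j)$ for every $j\neq i$.
\item The set for a pair $i<j$ has one vector for each ordered pair $(u,w)$ of adjacent vertices. Its entries are $(N-u,u)$ at $(i,j)$ and $(N-w,w)$ at $(j,i)$.
\end{itemize}
Both entries of $(v,N-v)+(N-u,u)$ are at most $N$ exactly if $u=v$. Hence $G$ has a clique of size $k$ if and only if there are $z^g\in Z_g$, $g\in[q]$, with
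\begin{equation}\label{eq:vec}
\sum_{g=1}^qz^g_h\leq N\quad\text{for all }h\in[p].
\end{equation}

Next we build a deadline instance. Put $B:=qp(N+1)+N+1$. For every $g\in[q]$ and $z\in Z_g$, introduce a chain $Q_{g,z}$ of $B+(p+1)N$ jobs. For every $g\in[q]$ and $h\in[p]$, introduce an $or$-successor $s_{g,h}$. It has one predecessor for each $z\in Z_g$, namely the job at position $B+hN+z_h$ of $Q_{g,z}$. Its deadline is
\[
\Delta_h:=qB+qh(N+1)+N.
\]
Note that $\Delta_1<\ldots<\Delta_p<(q+1)B$. There are no release dates.

Consider a solution. By time $\Delta_p$, at most $q$ chains have reached position $B$, and at least one such chain is needed for each $g$. So for each $g$ there is a single chain $Q_{g,z^g}$ that makes all of $s_{g,1},\ldots,s_{g,p}$ available. By time $\Delta_h$, the machine has processed the first $B+hN+z^g_h$ jobs of this chain for every $g$, as well as the $qh$ jobs $s_{g,h'}$ with $h'\leq h$. Therefore
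\begin{equation}\label{eq:load}
qB+qh(N+1)+\sum_{g=1}^qz^g_h\leq\Delta_h\quad\text{for all }h\in[p],
\end{equation}
which is equivalent to \eqref{eq:vec}.

Conversely, let $z^1,\ldots,z^q$ satisfy \eqref{eq:vec}. The positions $B+hN+z^g_h$ are non-decreasing in $h$. In round $h=1,\ldots,p$, advance each chain $Q_{g,z^g}$ to this position and then process $s_{1,h},\ldots,s_{q,h}$. The round ends at the time given by the left-hand side of \eqref{eq:load}, so all deadlines are met.

The clocked instance has polynomial size and satisfies $\kso=pq$, $\ksa=p$ and $\kpa=p(q+1)$. The theorem follows from Lemma~\ref{lem:clock}.
\end{proof}

\section{Parameterization by the number of \emph{or}-successors}
For parameters that restrict the disjunctions, upper bounds follow by keeping one predecessor of each $or$-successor. The resulting instances are called $and$-variations in \cite{BDM}.

\begin{proposition}\label{prop:enum}
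$\prob{P2}$ can be solved in time $n^{\kso+\mathcal O(1)}$ and in time $(\kpo)!\cdot n^{\mathcal O(1)}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:perfect}, it suffices to look for a perfect schedule. Such a schedule remains valid if every $or$-successor keeps only an earliest predecessor. We find this choice by trying all of the at most $n^{\kso}$ choices. Alternatively, we try all linear orders of the $or$-predecessors and let each $or$-successor keep its first predecessor in the order. For each choice with an acyclic precedence graph, the algorithm of Coffman and Graham \cite{CG} minimizes the makespan in polynomial time, and so finds a perfect schedule if there is one.
\end{proof}

Together with Theorem~\ref{thm:w1}, this settles every combination of the four parameters.

\begin{corollary}
Assume $FPT\neq W[1]$, and parameterize $\prob{P2}$ by the sum of a non-empty subset of $\{\ksa,\kpa,\kso,\kpo\}$. The problem is FPT if and only if the subset contains $\kpo$.
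\end{corollary}

If the conjunctions are unrestricted, the lower bound rises by two levels. The reason is that $k$ choices can then control the number of required jobs in many time windows at once.

\begin{theorem}\label{thm:w3}
For every fixed $m\geq2$, the problem $\prob{Pm}$ is $W[3]$-hard when parameterized by $\kso$.
\end{theorem}
\begin{proof}
We reduce from Weighted Antimonotone $3$-Normalized Satisfiability. The input is a parameter $k$ and a formula
\[
\varphi=\bigwedge_g\ \bigvee_{S\in\mathcal F_g}\ \bigwedge_{v\in S}\neg v
\]
over a set $V$ of variables. The question is whether $\varphi$ has a satisfying assignment with exactly $k$ true variables. This problem is $W[3]$-complete (Downey and Fellows \cite{DF}, see also Flum and Grohe \cite{FG}). We may assume that $2\leq k\leq\vert V\vert$ and that no $\mathcal F_g$ is empty.

A \emph{test} is a pair $\theta=(S,\Phi)$ with $S\subseteq V$ and $\Phi\subseteq2^{[k]}$. The \emph{pattern} of a tuple $\mathbf v=(v_1,\ldots,v_k)\in V^k$ under $\theta$ is $\pi_\theta(\mathbf v):=\{i\mid v_i\in S\}$. The tuple \emph{passes} $\theta$ if this pattern lies in $\Phi$. For each $\mathcal F_g$, form a group consisting of the tests $(S,\{\emptyset\})$, $S\in\mathcal F_g$. For each $v\in V$, form a group consisting of the single test $(\{v\},\{\pi\subseteq[k]\mid\vert\pi\vert\leq1\})$. Call the groups $\Theta_1,\ldots,\Theta_r$, and regard tests in different groups as distinct.

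A tuple is \emph{valid} if it passes at least one test in every group. This means that its entries are distinct and that setting exactly these variables to true satisfies $\varphi$. Note that every test has $\emptyset\in\Phi$ and $[k]\notin\Phi$.

The deadline instance has three kinds of jobs.
\begin{itemize}
\item For each test $\theta$ and each $\pi\subseteq[k]$, there is a source $(\theta,\pi)$, called a \emph{pattern job}.
\item For each $i\in[k]$ and $v\in V$, there is an $and$-successor $o_{i,v}$. Its predecessors are the pattern jobs $((S,\Phi),\pi)$ for which exactly one of $i\in\pi$ and $v\in S$ holds.
\item For each $i\in[k]$, there is an $or$-successor $s_i$ with the predecessors $o_{i,v}$, $v\in V$.
\end{itemize}
Let $W(\mathbf v)$ be the set of all predecessors of $o_{1,v_1},\ldots,o_{k,v_k}$. A pattern job $(\theta,\pi)$ lies in $W(\mathbf v)$ if and only if $\pi\neq\pi_\theta(\mathbf v)$. Thus $W(\mathbf v)$ omits exactly one pattern job per test.

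For $\theta=(S,\Phi)\in\Theta_g$, give $(\theta,\pi)$ the \emph{rank} $2g$ if $\pi\in\Phi$ and the rank $2g-1$ otherwise. Let $n_h$ be the number of pattern jobs of rank at least $h$, let $\nu_g:=\sum_{g'>g}\vert\Theta_{g'}\vert$, and define
\[
b_{2g-1}:=n_{2g-1}-\nu_{g-1},\qquad b_{2g}:=n_{2g}-\nu_g-1\qquad(g\in[r]).
\]
Each of the ranks $2g-1$ and $2g$ occurs at least $\vert\Theta_g\vert\geq1$ times, which gives $b_1\geq b_2\geq\ldots\geq b_{2r}\geq0$. The set $W(\mathbf v)$ contains exactly $b_{2g-1}$ jobs of rank at least $2g-1$. If $\mathbf v$ passes $\alpha$ tests of $\Theta_g$, it contains exactly $b_{2g}+1-\alpha$ jobs of rank at least $2g$. Hence $\mathbf v$ is valid if and only if
\begin{equation}\label{eq:rank}
\text{for all $h\in[2r]$, at most $b_h$ jobs of $W(\mathbf v)$ have rank at least $h$.}
\end{equation}
Pattern jobs of rank $h$ receive the release date $b_1-b_h$. The jobs $o_{i,v}$ receive the release date $b_1$, and the jobs $s_i$ receive the deadline $b_1+2k$.

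In a solution, each $s_i$ is preceded by some $o_{i,v_i}$. These $2k$ jobs fill the slots $b_1+1,\ldots,b_1+2k$, so $W(\mathbf v)$ is completed by time $b_1$. Its jobs of rank at least $h$ lie in the $b_h$ slots $b_1-b_h+1,\ldots,b_1$. This gives \eqref{eq:rank}.

Conversely, let $\mathbf v$ be valid. Process the $b_1$ jobs of $W(\mathbf v)$ in order of non-decreasing rank, followed by $o_{1,v_1},s_1,\ldots,o_{k,v_k},s_k$. By \eqref{eq:rank}, a job of rank $h$ is among the last $b_h$ jobs of $W(\mathbf v)$, so it respects its release date. We obtain a solution.

The clocked instance has $\kso=k$ and can be built in time polynomial in $2^k$ and the input size. Lemma~\ref{lem:clock} completes the proof.
\end{proof}

\section{Parameterization by the number of machines}
We now let $m$ be part of the input, where we may assume $m\leq n$. We show that two $and$-predecessors can be handled in polynomial time, and that three cannot unless $\mathcal P=\NP$.

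The \emph{level} $\lambda_j$ of a job is its earliest possible completion time on an unlimited number of machines. Let $n_t$ be the number of jobs of level at most $t$, and put
\[
f(0):=0,\qquad f(t):=\min\{n_t,\ f(t-1)+m\}.
\]
The function $f$ is non-decreasing, and no schedule completes more than $f(t)$ jobs by time $t$. Let $T\leq n$ be the first time with $f(T)=n$.

The algorithm {\sc alg-level} starts by reducing the precedence graph, as is done for $or$-constraints in \cite{Joh,Hap}: every disjunctive job $j$ keeps only one predecessor, of level $\lambda_j-1$. In the resulting digraph $F$, levels strictly increase along arcs. For each $t\in[T]$, the algorithm adds $m-f(t)+f(t-1)$ isolated dummy jobs and declares their level to be $t$. It then fills the slots $t=T,T-1,\ldots$ until all jobs are placed, allowing slots $t\leq0$ for the moment. An unplaced job is \emph{ready} at $t$ if all its out-neighbors in $F$ have been placed in later slots. Slot $t$ receives $m$ ready jobs of highest level, or all ready jobs if there are fewer. Finally, the dummy jobs are deleted.

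The analysis adapts the argument for forests by Hu \cite{Hu} and Brucker et al.\ \cite{BGJ}. That argument has one job to spare, a feature that Dolev and Warmuth \cite{DW} use for varying numbers of machines.

\begin{theorem}\label{thm:two}
If $\kpa\leq2$, then {\sc alg-level} returns in polynomial time a schedule that completes $f(t)$ jobs by time $t$ for every $t$. In particular, it solves $\prob{P}$ on such instances.
\end{theorem}
\begin{proof}
Including dummies, there are $mT$ jobs, and all levels lie in $[T]$. For $0\leq s\leq T$, the number of jobs of level at most $s$ is $n_s+ms-f(s)\geq ms$. We claim that every job $j$ is placed in a slot $C_j\geq\lambda_j$.

Otherwise, choose a counterexample $j$ of largest level $\ell$, and call a job \emph{high} if its level is at least $\ell$. There are at most $m(T-\ell+1)$ high jobs, and $j$ lies before slot $\ell$. Hence for some $t\in\{\ell,\ldots,T\}$, the set $X$ of high jobs in slot $t$ has at most $m-1$ elements. By the priority rule, $X$ contains all high jobs that were ready at $t$. Every high job in a slot up to $t$ has a path in $F$, possibly of length zero, to a job of $X$. To find it, follow arcs to jobs in slots up to $t$ for as long as possible.

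Let $t':=C_j+1\leq\ell\leq t$. The out-neighbors of $j$ have levels above $\ell$, so by the choice of $j$ they lie after slot $\ell$. Thus $j$ was ready at $t'$ and was passed over in favor of $m$ other high jobs. Together with $j$, these form a set $Y$ of $m+1$ jobs that were ready simultaneously. No path in $F$ joins two jobs of $Y$, and each of them has a path to $X$.

If there is no $and$-successor, all in-degrees in $F$ are at most one. Two jobs with a path to the same job are then joined by a path, which contradicts $\vert Y\vert>\vert X\vert$. Otherwise, all $and$-successors have the same constraint $x_a\wedge x_b$. As $F$ is acyclic, none of them has a path to $b$. The jobs with a path to $b$, including $b$, therefore lie on a single path, and $Y$ contains at most one of them. At least $m$ jobs of $Y$ thus have a path to $X$ in $F-b$. All in-degrees in $F-b$ are at most one, so $m>\vert X\vert$ gives the same contradiction. This proves the claim.

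By the claim, the $mT$ jobs fill the slots $1,\ldots,T$ completely, and at most $mt-f(t)$ dummies lie in the first $t\leq T$ slots. So at least $f(t)$ original jobs are completed by time $t$. The result respects $F$ and is therefore a schedule for the input. It is optimal for both objectives, since no schedule completes more than $f(t)$ jobs by time $t$.
\end{proof}

A conjunction of three variables can merge three chains into one and thereby free two machines. In the next reduction, one machine is missing before the merge, so some chains must fall behind. Afterwards there is one spare machine, and it can be kept busy only if the delays encode a solution.\footnote{The report version of \cite{Joh} treats $or$-constraints with a varying number of machines and states hardness for the general case. Its abstract also announces a polynomial-time algorithm if this number does not decrease over time. Read literally, this would imply $\mathcal P=\NP$: with $k$ machines in the first slot and enough in the second, makespan two expresses Vertex Cover.} Storing numbers as delays of chains is an idea from \cite{BF,BGNS}, where the delays are checked by a large number of $and$-successors.

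\begin{theorem}\label{thm:three}
$\prob{P}$ is $\NP$-hard, and $W[1]$-hard when parameterized by $m$. Both statements hold even if $\ksa=1$, $\kpa=3$ and every job has at most four predecessors.
\end{theorem}
\begin{proof}
Let $(G,k)$ be an instance of Clique with $G=(V,E)$, $V=\{0,\ldots,N\}$, $N\geq1$ and $k\geq2$. Put $q:=2k$ and $L:=kN$. We introduce unknowns $\delta_1,\ldots,\delta_q\in\{0,\ldots,N\}$. A \emph{clause} is a disjunction of \emph{atoms} of the form $\delta_i\leq\beta$ with $0\leq\beta<N$. We use the following clauses, omitting atoms whose bound is $-1$.
\begin{enumerate}
\item For $i\in[k]$ and $0\leq\beta<N$, the clause $(\delta_i\leq\beta)\vee(\delta_{k+i}\leq N-1-\beta)$.
\item For $1\leq i<j\leq k$ and all $u,w\in V$ that are equal or non-adjacent, the clause
\[
(\delta_i\leq u-1)\vee(\delta_{k+i}\leq N-1-u)\vee(\delta_j\leq w-1)\vee(\delta_{k+j}\leq N-1-w).
\]
\end{enumerate}
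The clauses of the first kind hold exactly if $\delta_i+\delta_{k+i}\leq N$ for all $i\in[k]$. If $\sum_{i=1}^q\delta_i=L$, this means $\delta_{k+i}=N-\delta_i$. A clause of the second kind then says $(\delta_i,\delta_j)\neq(u,w)$. Hence $G$ has a clique of size $k$ if and only if the clauses have a solution with $\sum_i\delta_i=L$.

Number the clauses $1,\ldots,r$. Let $t_h:=L+hN$ for $h=0,\ldots,r$, and let $T:=t_r+N$. We use $m:=q+2$ machines and the following jobs.
\begin{itemize}
\item There are three chains $a_1,\ldots,a_L$ and $b_1,\ldots,b_L$ and $c_1,\ldots,c_T$. The constraint of $c_{L+1}$ is replaced by $x_{a_L}\wedge x_{b_L}\wedge x_{c_L}$. This is the only $and$-successor.
\item There are chains $Q_1,\ldots,Q_q$ of $t_r$ jobs each.
\item There is a job $z_t$ for each $t\in\{L+1,\ldots,t_r\}$. If $t=t_h$, then $z_t$ is an $or$-successor with one predecessor for each atom $\delta_i\leq\beta$ of clause $h$, namely the job at position $t_h-1-\beta$ of $Q_i$. Every other $z_t$ is a link with predecessor $c_{t-1}$.
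\item There are $(q+1)N-L$ \emph{final jobs}. They are links with predecessor $c_{t_r}$.
\end{itemize}
The precedence graph is acyclic, so the instance is feasible. The number of jobs is
\[
(2L+T)+qt_r+(t_r-L)+\big((q+1)N-L\big)=mT.
\]
The predecessors of $z_{t_h}$ have positions at least $t_h-N=t_{h-1}$. In every schedule and for every $h=0,\ldots,r$, we therefore have:
\begin{equation}\label{eq:late}
\text{no final job and no $z_t$ with $t>t_h$ is completed by time $t_h$.}
\end{equation}

Suppose that there is a perfect schedule. Then $c_t$ lies in slot $t$, so $a_L$ and $b_L$ are completed by time $L$. Define $\delta_i\geq0$ such that exactly $L-\delta_i$ jobs of $Q_i$ are completed by time $L$. For every $t\geq L$, at most $t-\delta_i$ jobs of $Q_i$ are completed by time $t$. Taking $t=T$ gives $\delta_i\leq N$. Counting the jobs in the first $L$ slots with the help of \eqref{eq:late} gives $3L+\sum_i(L-\delta_i)=(q+2)L$, that is, $\sum_i\delta_i=L$.

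Now let $h\in[r]$. By \eqref{eq:late}, the number of jobs completed by time $t_h$ is at most
\[
(2L+t_h)+\sum_{i=1}^q(t_h-\delta_i)+(t_h-L)=mt_h .
\]
The schedule is perfect, so this bound is attained. In particular, $z_{t_h}$ is completed by time $t_h$. For some atom $\delta_i\leq\beta$ of clause $h$, the chain $Q_i$ has thus reached position $t_h-1-\beta$ by time $t_h-1\geq L$. This gives $t_h-1-\beta\leq t_h-1-\delta_i$, so the atom is true. Hence all clauses hold.

Conversely, let $\delta$ satisfy all clauses and $\sum_i\delta_i=L$. Partition the first $L$ slots into sets of sizes $\delta_1,\ldots,\delta_q$. Let $Q_i$ pause during the $i$-th set and run without interruption otherwise. Then its job at position $\ell$ is completed by time $\ell+\delta_i\leq T$. Put the jobs $a_t,b_t,c_t,z_t$ into slot $t$ wherever they exist. A true atom of clause $h$ provides a predecessor of $z_{t_h}$ that is completed by time $t_h-1-\beta+\delta_i\leq t_h-1$. Each of the first $L$ slots holds $3+(q-1)=m$ jobs, and each further slot up to $t_r$ holds $1+q+1=m$ jobs. The final jobs exactly fill the free places in the slots $t_r+1,\ldots,T$. The schedule is perfect.

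The reduction runs in polynomial time and has $m=2k+2$, which proves both statements.
\end{proof}

\section{Summary and Outlook}
We have determined how far unit-time scheduling with \emph{and+or}-constraints stays tractable when only one type of constraint is restricted. On two machines, a constant number of $and$-predecessors or of $or$-successors gives a polynomial-time algorithm. Unless $FPT=W[1]$, the degree of the polynomial must grow with these numbers, even if both are restricted at once. This answers the two questions from \cite{BDM} raised in the introduction. If the number of machines is part of the input, the problem is polynomial-time solvable with two $and$-predecessors and $\NP$-hard with three.

Two questions remain. First, we do not know whether the problem is polynomial-time solvable when $m\geq3$ and $\kpa\geq3$ are both constant. Theorems~\ref{thm:w1} and~\ref{thm:three} show that the exponent would have to depend on both numbers unless $FPT=W[1]$, and the proof of Lemma~\ref{lem:plan} is specific to two machines. Second, the exact position of the two-machine problem parameterized by $\kso$ is open: it is $W[3]$-hard and in $XP$, and it may be hard for higher levels of the $W$-hierarchy.

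\end{document}
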